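\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\og}{\overline{g}}
\newcommand{\Qout}{Q_{\mathrm{out}}}

\title{A Short Proof That Neural Temporal-Difference\\ Learning Converges to Global Optima}
\author{Claude}
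\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal-difference learning (TD) with a two-layer ReLU network converges to the global optimum of the mean-squared projected Bellman error, up to an error that vanishes with the width. The known proofs of this theorem of Cai, Yang, Lee, and Wang view the algorithm as a perturbation of linear TD and compare the two semigradients along the trajectory. In this paper, we give a short proof that needs no such comparison. We pair the semigradient of the actual network with the error of the next iterate and complete a square. One computation then yields both the $1/T$ rate of the population update and the $1/\sqrt{T}$ rate of the stochastic update, with the original assumptions, stepsizes, and constants. It also improves the dependence on the width in the distance to the true Q-function, and it carries over to neural (soft) Q-learning.
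\end{abstract}

\section{Introduction}
Temporal-difference learning (TD) \citep{sutton1988} estimates the value of a policy by moving each prediction towards a target built from the next prediction. It converges for linear predictors and can diverge for nonlinear ones \citep{tsitsiklis1997}. \citet{cai2019} showed that wide neural networks behave like the former. For a two-layer ReLU network of width $m$, whose weights are projected onto a ball around the initialization, $T$ steps of TD reach the global optimum of the mean-squared projected Bellman error (MSPBE) up to a squared error of order $1/T+m^{-1/4}$ with population semigradients, and $1/\sqrt{T}+m^{-1/4}$ with stochastic semigradients.

Their proof transfers the analysis of linear TD by \citet{bhandari2018} to the network, and later results of the same type take the same route \citep{liu2019,xu2020,huang2026}. Besides showing that the network is close to its linearization, this route has three costs. (i) The semigradient of the network must be compared, as a vector, with that of the linearized model. (ii) Their difference involves the product of the current Bellman residual and the change in the gradient. These factors are dependent, so a bound in expectation calls for a joint moment estimate. (iii) The linearized semigradient needs both a monotonicity bound and a Lipschitz bound, which are then balanced through the stepsize.

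\vskip4pt
\noindent{\bf Contribution:} We prove the main results of \citet{cai2019}, their Theorems 4.4 and 4.6, without any of these three steps. The optimality condition of the projection pairs the semigradient with the error of the \emph{next} iterate. Since a ReLU network is homogeneous in its weights, this pairing is an inner product of functions that we can write exactly in terms of the error of the network itself. Completing a square bounds it from below, using only that the Bellman operator is a contraction. The width enters through a single count of the neurons that can change sign. The argument takes about two pages and relies on no earlier result about TD or neural networks.

The shorter proof also gives more. It allows every stepsize up to $1/4$, whatever the discount factor. Moreover, it shows that the $m^{-1/4}$ term is proportional to the Bellman residual of the limit. Hence, in the bound on the distance to the true Q-function, $m^{-1/4}$ improves to $m^{-1/2}$. We also cover two-layer (soft) Q-learning. We do not revisit the extensions to deep networks and Markov sampling in the appendices of \citet{cai2019}.

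\vskip4pt
\noindent{\bf More Related Work:} The closest analyses that depart from the route above prove different theorems. \citet{cayci2023} assume that the value function is realizable in the kernel space, and use early stopping or a max-norm projection. \citet{tian2023} avoid linearizing at the initialization, but require a smooth activation, which excludes ReLU. \citet{ke2024} obtain a faster stochastic rate for smooth activations under a spectral condition, and \citet{settai2026} study regularized mean-field dynamics in continuous time.

Our ingredients have precedents, and what we add is the way they are combined in Lemma \ref{lem:square}. The count of sign changes in Lemma \ref{lem:gate} is that of \citet{cai2019}, with one more free argument. The short arguments for the fixed point and the variance also follow that paper. \citet{brandfonbrener2020} use homogeneity to study TD. The separation of gates from weights appears in \citet{fiat2019}. \citet{ji2020} evaluate a comparator with the current gates in supervised learning, and \citet{cayci2023} adapt their approach to TD. The three-point inequality for a projection, and our treatment of the noise in it, are standard in stochastic optimization \citep{lan2012}, and \citet{kotsalis2022} apply that inequality to TD. Completing a square is the classical way to analyze online least squares \citep{cesa1996,hassibi1996}, and \citet{schapire1996} give worst-case bounds of this kind for linear TD. Our identity is also related to the cocoercivity of $I-\cT$ for a nonexpansive map $\cT$ \citep{bauschke2017}. For linear TD without projection, stepsizes independent of the discount factor are known \citep{lakshminarayanan2018,kobeissi2026}.

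\section{Background}
We recall the setting of \citet{cai2019}. Section \ref{sec:pe} describes the problem and Section \ref{sec:opt} the objective.

\subsection{Policy Evaluation}\label{sec:pe}
Fix a policy $\pi$ in a Markov decision process with a finite action set $\cA$, a discount factor $\gamma\in[0,1)$, and rewards satisfying $|r|\le\overline{r}$. A state-action pair $(s,a)$ is identified with a unit vector $x=\psi(s,a)\in\RR^d$, where $d\ge3$. Let $\mu$ be the stationary law of a transition $(x,r,x')$ under $\pi$. Then $x$ and $x'$ have the same law, which we also call $\mu$. We write $\la\cdot,\cdot\ra_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. The Q-function $Q^\pi$ is the fixed point of the Bellman operator
\[
\cT^\pi f(x)=\EE_\mu[r+\gamma f(x')\,|\,x].
\]
Jensen's inequality and stationarity give
\begin{equation}\label{eq:contraction}
\|\cT^\pi f_1-\cT^\pi f_2\|_\mu\le\gamma\|f_1-f_2\|_\mu\qquad\text{for all }f_1,f_2\in L^2(\mu).
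\end{equation}

\subsection{Optimization Formulation}\label{sec:opt}
Let $\Pi_\cF$ be the projection onto a closed convex set $\cF\subseteq L^2(\mu)$. The MSPBE of a function $f$ is $\|f-\Pi_\cF\cT^\pi f\|_\mu^2$, so a fixed point of $\Pi_\cF\cT^\pi$ is a global optimum. We use two standard facts about the projection $\Pi_C$ onto a nonempty closed convex subset $C$ of a Hilbert space. It is nonexpansive, and for $z\in C$,
\begin{equation}\label{eq:projection}
z=\Pi_C\,y\quad\Longleftrightarrow\quad\la z-y,z'-z\ra\ge0\ \text{ for all }z'\in C.
\end{equation}

\section{Neural Temporal-Difference Learning}
For weights $W=(W_1,\ldots,W_m)\in\RR^{md}$ and fixed signs $b_1,\ldots,b_m$, the network and its gradient in $W$ are
\[
Q_W(x)=\frac{1}{\sqrt m}\sum_{i=1}^m b_i\max\{0,W_i^\top x\},\qquad
\Phi_W(x)=\frac{1}{\sqrt m}\bigl(b_i\ind\{W_i^\top x>0\}\,x\bigr)_{i=1}^m.
\]
We call the indicators $\ind\{W_i^\top x>0\}$ the gates of $W$. The definitions give
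\begin{equation}\label{eq:homogeneous}
Q_W(x)=\Phi_W(x)^\top W,\qquad\|\Phi_W(x)\|_2\le1.
\end{equation}

\begin{algorithm}[ht]
\caption{Neural TD \citep{cai2019}}\label{alg:td}
\begin{algorithmic}[1]
\STATE Draw $b_i\sim\mathrm{Unif}\{-1,1\}$ and $W_i(0)\sim N(0,I_d/d)$ independently for $i=1,\ldots,m$
\STATE Let $S_B=\{W\in\RR^{md}:\|W-W(0)\|_2\le B\}$
\FOR{$t=0,\ldots,T-2$}
\STATE Draw an independent transition $(x,r,x')\sim\mu$
\STATE $g(t)\leftarrow\bigl(Q_{W(t)}(x)-r-\gamma Q_{W(t)}(x')\bigr)\cdot\Phi_{W(t)}(x)$
\STATE $W(t+1)\leftarrow\Pi_{S_B}\bigl(W(t)-\eta g(t)\bigr)$
\ENDFOR
\STATE Return $\Qout=Q_{\overline W}$, where $\overline W=T^{-1}\sum_{t=0}^{T-1}W(t)$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:td} is the stochastic update. Given the past, $g(t)$ has mean $\og(W(t))$, where
\begin{equation}\label{eq:mean}
\og(W)=\EE_\mu\bigl[\bigl(Q_W(x)-\cT^\pi Q_W(x)\bigr)\cdot\Phi_W(x)\bigr].
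\end{equation}
The population update is the same algorithm with $g(t)=\og(W(t))$. In the analysis we run the loop once more to define $g(T-1)$ and $W(T)$, which leaves the output unchanged.

\section{Main Results}\label{sec:main}
Section \ref{sec:stationary} identifies the limit of neural TD, and Section \ref{sec:global} states the rates. The numbering in this section matches that of \citet{cai2019}.

An expectation without a subscript is over both the initialization and the samples. The notation $O(\cdot)$ hides constants that depend only on $\gamma$, $\overline r$, and the constant $c_0$ below. It is used for $B\ge1$, as is implicit in \citet{cai2019}. Proposition \ref{prop:master} gives an explicit bound for every $B>0$.

\subsection{Properties of Stationary Point}\label{sec:stationary}
Freezing the gates at the initialization gives the linear model and function class
\[
Q^0_W(x)=\Phi_{W(0)}(x)^\top W,\qquad\cF_{B,m}=\{Q^0_W:W\in S_B\}.
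\]
\begin{definition}[Approximate Stationary Point]
A point $W^*\in S_B$ is an approximate stationary point if the function $Q^*=Q^0_{W^*}$ satisfies
\begin{equation}\label{eq:stationary}
\la Q^*-\cT^\pi Q^*,\,Q^0_V-Q^*\ra_\mu\ge0\qquad\text{for all }V\in S_B.
\end{equation}
\end{definition}
In the notation of \citet{cai2019}, $Q^*$ is $\hat Q_0(\cdot\,;W^*)$, and \eqref{eq:stationary} is their stationarity condition after conditioning on $x$. We denote the size of its Bellman residual by
\[
\rho=\|Q^*-\cT^\pi Q^*\|_\mu.
\]
\begin{lemma}[Existence and Optimality]\label{lem:exist}
For every initialization, an approximate stationary point exists. The function $Q^*$ is unique in $L^2(\mu)$, and its MSPBE with respect to $\cF_{B,m}$ is zero.
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:exist}.
\end{proof}

\subsection{Global Convergence}\label{sec:global}
The only assumption is that $\mu$ puts little mass near any hyperplane through the origin.
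\begin{assumption}[Regularity of $\mu$]\label{asmp:mu}
For some $c_0>0$, we have $\PP_{x\sim\mu}(|w^\top x|\le\tau)\le c_0\tau$ for all unit vectors $w\in\RR^d$ and all $\tau\ge0$.
\end{assumption}

\noindent{\bf Population Update:} Without sampling noise, a constant stepsize gives the rate $1/T$.
\begin{theorem}[Convergence of Population Update]\label{thm:population}
Under Assumption \ref{asmp:mu}, the population update with $\eta=(1-\gamma)/8$ satisfies
\[
\EE\|\Qout-Q^*\|_\mu^2\le\frac{16B^2}{(1-\gamma)^2T}+O(B^3m^{-1/2}+B^{5/2}m^{-1/4}).
\]
\end{theorem}
\begin{proof}
This is the noiseless case of Proposition \ref{prop:master}, as Appendix \ref{app:theorems} verifies.
\end{proof}

\noindent{\bf Stochastic Update:} One estimate controls both the sampling noise and $\rho$.
\begin{lemma}[Moment Bound]\label{lem:moment}
Let $M=\overline r+2B+1$. Then $\EE[\rho^2]\le M^2$, and $\EE\|g(t)-\og(W(t))\|_2^2\le M^2$ for every $t$.
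\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:moment}.
\end{proof}
From now on, $\sigma_g^2$ is any upper bound on $\EE\|g(t)-\og(W(t))\|_2^2$ for $0\le t<T$. We may take $\sigma_g^2=M^2=O(B^2)$ for the stochastic update and $\sigma_g^2=0$ for the population update.
\begin{theorem}[Convergence of Stochastic Update]\label{thm:stochastic}
Under Assumption \ref{asmp:mu}, the stochastic update with $\eta=\min\{(1-\gamma)/8,1/\sqrt T\}$ satisfies
\[
\EE\|\Qout-Q^*\|_\mu^2\le\frac{16(B^2+\sigma_g^2)}{(1-\gamma)^2\sqrt T}+O(B^3m^{-1/2}+B^{5/2}m^{-1/4}).
\]
\end{theorem}
\begin{proof}
This also follows from Proposition \ref{prop:master}, as Appendix \ref{app:theorems} verifies.
\end{proof}

When the error is measured against $Q^\pi$, the $m^{-1/4}$ term can be removed.
\begin{proposition}[Convergence to $Q^\pi$]\label{prop:true}
Let $\alpha=\|\Pi_{\cF_{B,m}}Q^\pi-Q^\pi\|_\mu$. In the setting of Theorem \ref{thm:stochastic},
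\[
\EE\|\Qout-Q^\pi\|_\mu^2\le\frac{32(B^2+\sigma_g^2)}{(1-\gamma)^2\sqrt T}+\frac{3\,\EE[\alpha^2]}{(1-\gamma)^2}+O(B^3m^{-1/2}).
\]
\end{proposition}
\begin{proof}
The proof is in Appendix \ref{app:true}.
\end{proof}
The corresponding bound of \citet{cai2019} has the factor $2$ in place of $3$ and the additional term $O(B^{5/2}m^{-1/4})$. The proof recovers that version as well.

\section{Proof Sketch}\label{sec:sketch}
The proof consists of two lemmas and a telescoping sum. We state them here and prove them in Appendix \ref{app:main}. Assumption \ref{asmp:mu} is in force throughout. Both lemmas are deterministic: they hold for every initialization in which all $W_i(0)$ are nonzero, which is the case almost surely.

\subsection{Exchanging Gates via Overparametrization}
The function $\Phi_W^\top V$ takes its gates from $W$ and its weights from $V$. In a wide network, it hardly matters which point of $S_B$ supplies the gates. Define $\epsilon\ge0$ by
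\begin{equation}\label{eq:epsilon}
\epsilon^2=\frac{4c_0B^3}{m}\Bigl(\sum_{i=1}^m\|W_i(0)\|_2^{-2}\Bigr)^{1/2}.
\end{equation}
\begin{lemma}[Gate Exchange]\label{lem:gate}
For all $W,V\in S_B$, we have $\|\Phi_W^\top V-Q^0_V\|_\mu\le\epsilon$. Averaged over the initialization, $\EE[\epsilon^2]\le7c_0B^3m^{-1/2}$.
\end{lemma}

\subsection{Completing the Square}
The usual analysis expands $\|W(t)-\eta g(t)-W^*\|_2^2$. This leaves the term $\eta^2\|g(t)\|_2^2$, which need not vanish at a constrained solution even without noise. To reach the rate $1/T$, one subtracts the linearized semigradient at $W^*$, and is then forced to compare semigradients as vectors. We avoid this by pairing $\og(W)$ with $V-W^*$ for a second point $V$, which will be the next iterate.
\begin{lemma}[Two-Point Inequality]\label{lem:square}
For all $W,V\in S_B$,
\[
2\,\og(W)^\top(V-W^*)\ge(1-\gamma^2)\|Q_W-Q^*\|_\mu^2-2\|V-W\|_2^2-2\epsilon^2-4\epsilon\rho.
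\]
\end{lemma}
The lemma rests on the identity
\begin{equation}\label{eq:square}
2\la e-p,h\ra_\mu=\|e\|_\mu^2-\|p\|_\mu^2-\|h-e\|_\mu^2+\|h-p\|_\mu^2,
\end{equation}
which holds for any three functions, as one sees by expanding the last two squares. We apply it to the error $e=Q_W-Q^*$, the error of the target $p=\cT^\pi Q_W-\cT^\pi Q^*$, and the test function $h=\Phi_W^\top(V-W^*)$. Contraction makes $p$ shorter than $e$, and homogeneity makes $h$ close to $e$.

\subsection{One Proof for Both Updates}
The optimality condition of the projection provides a negative term $-\|W(t+1)-W(t)\|_2^2$. For $\eta\le1/4$, half of it absorbs the term $2\|V-W\|_2^2$ of Lemma \ref{lem:square}, and the other half absorbs the correlation between the noise and the step. What remains telescopes.
\begin{proposition}[General Stepsize]\label{prop:master}
For either update, any $B>0$, any $m,T\ge1$, and any $\eta\in(0,1/4]$,
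\[
\EE\|\Qout-Q^*\|_\mu^2\le\frac{1}{1-\gamma^2}\Bigl(\frac{2B^2}{\eta T}+4\eta\sigma_g^2+12\,\EE[\epsilon^2]+8\,\EE[\epsilon\rho]\Bigr).
\]
\end{proposition}
The terms $\EE[\epsilon^2]$ and $\EE[\epsilon\rho]$ account for $B^3m^{-1/2}$ and $B^{5/2}m^{-1/4}$ in the two theorems. For the population update, $\eta=1/4$ improves the first term of Theorem \ref{thm:population} to $8B^2/((1-\gamma^2)T)$.

To compare with \citet{cai2019}, our Lemma \ref{lem:gate} does the work of their Lemmas 5.1 and H.1. Their comparison of semigradients (Lemma 5.2) and their joint moment estimate (Lemma H.2) have no counterpart here. The monotonicity and Lipschitz estimates behind their two descent lemmas (Lemmas 5.3 and 5.4) are replaced by \eqref{eq:square}.

\section{Extension to Policy Optimization}\label{sec:q}
Let $\mu$ now be the stationary law of $(s,a,r,s')$ under an exploration policy. Define
\[
f^\sharp(s)=\max_{a\in\cA}f(s,a)\qquad\text{or}\qquad f^\sharp(s)=\beta^{-1}\log\sum_{a\in\cA}e^{\beta f(s,a)},
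\]
for Q-learning or for soft Q-learning with parameter $\beta>0$, respectively. Neural (soft) Q-learning is Algorithm \ref{alg:td} with $Q_{W(t)}^\sharp(s')$ in place of $Q_{W(t)}(x')$. Accordingly, $\cT f(x)=\EE_\mu[r+\gamma f^\sharp(s')\,|\,x]$ replaces $\cT^\pi f(x)$ in the definitions of $\og$, $Q^*$, and $\rho$.
\begin{assumption}[Regularity of Exploration]\label{asmp:q}
There are constants $\nu,c_3>0$ such that
\begin{enumerate}
\item[(i)] $\|f_1-f_2\|_\mu\ge(\gamma+\nu)\|f_1^\sharp-f_2^\sharp\|_\mu$ for all $f_1,f_2\in\cF_{B,m}$;
\item[(ii)] $\PP_{s\sim\mu}(|w^\top\psi(s,a)|\le\tau)\le c_3\tau$ for all $a\in\cA$, unit vectors $w$, and $\tau\ge0$.
\end{enumerate}
\end{assumption}
Part (i) is Assumption 6.1 or E.1 of \citet{cai2019}. Their Assumption 6.2 prints the quantifier over $a$ inside the probability, but their proof applies it to the union of the events over $a$. Part (ii) is equivalent to that form up to a factor $|\cA|$.
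\begin{theorem}[Convergence of Neural (Soft) Q-Learning]\label{thm:q}
Under Assumption \ref{asmp:q}, for $\eta$ of order $T^{-1/2}$,
\[
\EE\|\Qout-Q^*\|_\mu^2=O(B^2T^{-1/2}+B^3m^{-1/2}+B^{5/2}m^{-1/4}),
\]
where the constant may also depend on $\nu$, $c_3$, $|\cA|$, $\beta$, and the constants in the choice of $\eta$.
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:q}.
\end{proof}

\section{Conclusions}
The global convergence of neural TD follows from the contraction of the Bellman operator, the homogeneity of the network, and the stability of its gates. Once the semigradient is paired with the next iterate, a completed square combines these three facts, and no comparison with the dynamics of linear TD is needed.

\newpage
\appendix

\section{Proofs for Section \ref{sec:main}}

\subsection{Proof of Lemma \ref{lem:exist}}\label{app:exist}
\begin{proof}
As a linear image of $S_B$, the set $\cF_{B,m}$ is convex and compact in $L^2(\mu)$. By \eqref{eq:contraction}, $\Pi_{\cF_{B,m}}\cT^\pi$ is a contraction of this set, so it has exactly one fixed point. By \eqref{eq:projection}, condition \eqref{eq:stationary} says that $Q^*$ is this fixed point.
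\end{proof}

\subsection{Proof of Lemma \ref{lem:moment}}\label{app:moment}
\begin{proof}
Let $f$ be $Q_W$ or $Q^0_W$ with $W\in S_B$. Both are $1$-Lipschitz in $W$, so $|f-Q_{W(0)}|\le B$ pointwise. Hence
\[
\EE_\mu\bigl[(f(x)-r-\gamma f(x'))^2\bigr]^{1/2}\le\overline r+2B+2\|Q_{W(0)}\|_\mu.
\]
The signs $b_i$ are independent and centered, and $W_i(0)^\top x\sim N(0,1/d)$, so $\EE\|Q_{W(0)}\|_\mu^2=1/(2d)\le1/4$. Thus the right-hand side has second moment at most $M^2$. With $f=Q^*$, Jensen's inequality gives $\EE[\rho^2]\le M^2$. With $f=Q_{W(t)}$, \eqref{eq:homogeneous} gives $\EE\|g(t)\|_2^2\le M^2$, and subtracting the conditional mean does not increase the second moment.
\end{proof}

\subsection{Proof of Proposition \ref{prop:true}}\label{app:true}
\begin{proof}
Since $Q^*=\Pi_{\cF_{B,m}}\cT^\pi Q^*$ and $Q^\pi=\cT^\pi Q^\pi$, \eqref{eq:contraction} gives $\|Q^*-Q^\pi\|_\mu\le\gamma\|Q^*-Q^\pi\|_\mu+\alpha$. Thus $\|Q^*-Q^\pi\|_\mu\le\alpha/(1-\gamma)$, and
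\[
\EE\|\Qout-Q^\pi\|_\mu^2\le2\,\EE\|\Qout-Q^*\|_\mu^2+\frac{2\,\EE[\alpha^2]}{(1-\gamma)^2}.
\]
Inserting Theorem \ref{thm:stochastic} gives the bound of \citet{cai2019}. For the stated bound, insert Proposition \ref{prop:master} and treat its first three terms as in Appendix \ref{app:theorems}. For its last term, $\rho\le(1+\gamma)\|Q^*-Q^\pi\|_\mu$ gives
\[
\frac{16\epsilon\rho}{1-\gamma^2}\le\frac{16\epsilon\alpha}{(1-\gamma)^2}\le\frac{\alpha^2+64\epsilon^2}{(1-\gamma)^2},
\]
and $\EE[\epsilon^2]=O(B^3m^{-1/2})$ by Lemma \ref{lem:gate}.
\end{proof}

\section{Proofs for Section \ref{sec:sketch}}\label{app:main}

\subsection{Proof of Lemma \ref{lem:gate}}
\begin{proof}
Let $u_i=\|W_i-W_i(0)\|_2$, $v_i=\|V_i-W_i(0)\|_2$, and $I(x)=\{i:|W_i(0)^\top x|\le u_i\}$. For $i\notin I(x)$, the $i$-th gates of $W$ and $W(0)$ agree at $x$. For $i\in I(x)$, we have $|V_i^\top x|\le u_i+v_i$. Since $\|u\|_2,\|v\|_2\le B$, the Cauchy--Schwarz inequality gives
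\[
\bigl|\Phi_W(x)^\top V-Q^0_V(x)\bigr|^2\le\frac1m\Bigl(\sum_{i\in I(x)}(u_i+v_i)\Bigr)^2\le\frac{4B^2}{m}\,|I(x)|.
\]
By Assumption \ref{asmp:mu} and the Cauchy--Schwarz inequality again,
\[
\EE_\mu|I(x)|\le c_0\sum_{i=1}^m\frac{u_i}{\|W_i(0)\|_2}\le c_0B\Bigl(\sum_{i=1}^m\|W_i(0)\|_2^{-2}\Bigr)^{1/2}.
\]
This proves the first claim. Since $d\|W_i(0)\|_2^2\sim\chi^2_d$, we have $\EE\|W_i(0)\|_2^{-2}=d/(d-2)\le3$. The second claim follows from Jensen's inequality and $4\sqrt3<7$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:square}}\label{app:square}
\begin{proof}
Let $e=Q_W-Q^*$, $p=\cT^\pi Q_W-\cT^\pi Q^*$, and $h=\Phi_W^\top(V-W^*)$. By \eqref{eq:mean} and \eqref{eq:square},
\begin{align}
2\,\og(W)^\top(V-W^*)&=2\la e-p,h\ra_\mu+2\la Q^*-\cT^\pi Q^*,h\ra_\mu\notag\\
&\ge\|e\|_\mu^2-\underbrace{\|p\|_\mu^2}_{\text{(i)}}-\underbrace{\|h-e\|_\mu^2}_{\text{(ii)}}+\underbrace{2\la Q^*-\cT^\pi Q^*,h\ra_\mu}_{\text{(iii)}}.\label{eq:three}
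\end{align}
Term (i) is at most $\gamma^2\|e\|_\mu^2$ by \eqref{eq:contraction}. For (ii), the identity $Q_W=\Phi_W^\top W$ gives
\[
h-e=\Phi_W^\top(V-W)+\bigl(Q^0_{W^*}-\Phi_W^\top W^*\bigr).
\]
So (ii) is at most $2\|V-W\|_2^2+2\epsilon^2$ by \eqref{eq:homogeneous} and Lemma \ref{lem:gate}. For (iii), Lemma \ref{lem:gate} applied to $V$ and to $W^*$ gives $\|h-(Q^0_V-Q^*)\|_\mu\le2\epsilon$. So (iii) is at least $-4\epsilon\rho$ by \eqref{eq:stationary}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:master}}\label{app:master}
\begin{proof}
Fix the initialization and $W^*$. Write
\[
D_t=\|W(t)-W^*\|_2^2,\quad\Delta_t=W(t+1)-W(t),\quad\xi_t=g(t)-\og(W(t)),\quad e_t=Q_{W(t)}-Q^*.
\]
By \eqref{eq:projection}, the projection step satisfies $(\Delta_t+\eta g(t))^\top(W(t+1)-W^*)\le0$. Hence
\[
D_{t+1}-D_t=2\Delta_t^\top\bigl(W(t+1)-W^*\bigr)-\|\Delta_t\|_2^2\le-2\eta\,g(t)^\top\bigl(W(t+1)-W^*\bigr)-\|\Delta_t\|_2^2.
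\]
Substitute $g(t)=\og(W(t))+\xi_t$ and apply Lemma \ref{lem:square} with $W=W(t)$ and $V=W(t+1)$:
\begin{align*}
\eta(1-\gamma^2)\|e_t\|_\mu^2&\le D_t-D_{t+1}+\eta(2\epsilon^2+4\epsilon\rho)-2\eta\,\xi_t^\top\bigl(W(t)-W^*\bigr)\\
&\qquad-2\eta\,\xi_t^\top\Delta_t-(1-2\eta)\|\Delta_t\|_2^2.
\end{align*}
The last term on the first line has mean zero given the past. The second line is at most $2\eta^2\|\xi_t\|_2^2$, because $1-2\eta\ge1/2$. Take the expectation over the samples, sum over $0\le t<T$ using $D_0\le B^2$ and $D_T\ge0$, and then average over the initialization. This gives
\begin{equation}\label{eq:average}
\frac{1-\gamma^2}{T}\sum_{t=0}^{T-1}\EE\|e_t\|_\mu^2\le\frac{B^2}{\eta T}+2\eta\sigma_g^2+2\,\EE[\epsilon^2]+4\,\EE[\epsilon\rho].
\end{equation}
It remains to pass to the output. Lemma \ref{lem:gate} with $V=W$ gives $\|Q_W-Q^0_W\|_\mu\le\epsilon$ on $S_B$, and $Q^0_W$ is linear in $W$. So $Q_{\overline W}$ lies within $2\epsilon$ of the average of the functions $Q_{W(t)}$, and
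\[
\|\Qout-Q^*\|_\mu^2\le\frac2T\sum_{t=0}^{T-1}\|e_t\|_\mu^2+8\epsilon^2.
\]
Taking expectations and inserting \eqref{eq:average} proves the proposition.
\end{proof}

\subsection{Proof of Theorems \ref{thm:population} and \ref{thm:stochastic}}\label{app:theorems}
\begin{proof}
Both stepsizes are below $1/4$, so Proposition \ref{prop:master} applies. By Lemmas \ref{lem:moment} and \ref{lem:gate},
\[
\EE[\epsilon^2]=O(B^3m^{-1/2}),\qquad\EE[\epsilon\rho]\le M\cdot\EE[\epsilon^2]^{1/2}=O(B^{5/2}m^{-1/4}).
\]
For the other two terms we use $1-\gamma^2\ge1-\gamma$. In Theorem \ref{thm:population}, $\sigma_g=0$ and $\eta=(1-\gamma)/8$, so they contribute at most $16B^2/((1-\gamma)^2T)$. In Theorem \ref{thm:stochastic}, $(1-\gamma)/(8\sqrt T)\le\eta\le1/\sqrt T$, so they contribute at most
\[
\frac{16B^2}{(1-\gamma)^2\sqrt T}+\frac{4\sigma_g^2}{(1-\gamma)\sqrt T}\le\frac{16(B^2+\sigma_g^2)}{(1-\gamma)^2\sqrt T}.\qedhere
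\]
\end{proof}

\section{Proofs for Section \ref{sec:q}}\label{app:q}
\begin{proof}[Proof of Theorem \ref{thm:q}]
Let $\kappa=\gamma/(\gamma+\nu)<1$. By Jensen's inequality, stationarity, and Assumption \ref{asmp:q}(i), $\cT$ is $\kappa$-Lipschitz on $\cF_{B,m}$. So $Q^*$ exists and is unique, as in Appendix \ref{app:exist}.

Define $\epsilon$ by \eqref{eq:epsilon} with $c_0=|\cA|c_3$. For each fixed $a$, Lemma \ref{lem:gate} applies to the law of $\psi(s,a)$ with the constant $c_3$. Summing over $a$ gives, for all $W,V\in S_B$,
\[
\EE_{s\sim\mu}\Bigl[\max_{a\in\cA}\bigl|\Phi_W(s,a)^\top V-Q^0_V(s,a)\bigr|^2\Bigr]\le\epsilon^2.
\]
In particular, the conclusion of Lemma \ref{lem:gate} holds for $\mu$. Both choices of $\sharp$ satisfy $|f_1^\sharp(s)-f_2^\sharp(s)|\le\max_a|f_1(s,a)-f_2(s,a)|$, so we also get $\|\cT Q_W-\cT Q^0_W\|_\mu\le\epsilon$. Hence $e=Q_W-Q^*$ and $p=\cT Q_W-\cT Q^*$ satisfy
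\[
\|p\|_\mu\le\epsilon+\kappa\|Q^0_W-Q^*\|_\mu\le\kappa\|e\|_\mu+2\epsilon.
\]
By convexity, $\|p\|_\mu^2\le\kappa\|e\|_\mu^2+4\epsilon^2/(1-\kappa)$. We use this for term (i) of \eqref{eq:three}, and bound (ii) and (iii) as before. Then Lemma \ref{lem:square} holds with $1-\kappa$ in place of $1-\gamma^2$ and $(2+4/(1-\kappa))\epsilon^2$ in place of $2\epsilon^2$. For $\eta\le1/4$, the argument of Appendix \ref{app:master} now gives
\begin{equation}\label{eq:q}
\EE\|\Qout-Q^*\|_\mu^2=O\Bigl(\frac{B^2}{\eta T}+\eta\sigma_g^2+\EE[\epsilon^2]+\EE[\epsilon\rho]\Bigr).
\end{equation}

To bound the moments, let $Z(s)=\max_a|Q_{W(0)}(s,a)|$, so that $\EE[Z(s)^2]\le|\cA|/(2d)$. If $f$ is $Q_W$ or $Q^0_W$ with $W\in S_B$, then
\[
|f(x)-r-\gamma f^\sharp(s')|\le\overline r+2B+Z(s)+Z(s')+\beta^{-1}\log|\cA|,
\]
where the last term is absent for the maximum. As in Appendix \ref{app:moment}, it follows that $\EE[\rho^2]=O(B^2)$ and that we may take $\sigma_g^2=O(B^2)$. Inserting these bounds and $\EE[\epsilon^2]=O(B^3m^{-1/2})$ into \eqref{eq:q} proves the theorem for $\eta\le1/4$. If $\eta>1/4$, then $T=O(1)$, and the pointwise bound $|\Qout-Q^*|\le2B$ suffices.
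\end{proof}

\end{document}
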